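# The dynamical TAP expansion for non-equilibrium Ising spin glasses: divergence and resummation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, to all orders, the weak coupling expansion whose second order gives the dynamical TAP equations. Consider large networks with bounded operator norm, vanishing individual couplings and an extensive antisymmetric part. For the steady state of both synchronous and asynchronous dynamics, we prove that the terms grow factorially at most magnetization vectors. The growth comes from the difference between two forms of the Onsager term. For synchronous dynamics we prove a matching upper bound, uniform in system size, time and external fields. If the couplings have sufficiently small operator norm $\alpha$, a suitable truncation gives the magnetizations with root mean square error at most $e^{-c/\alpha^2}$. Finally we treat the synchronous Sherrington–Kirkpatrick model of any symmetry over a fixed time interval, with i.i.d. prescribed magnetization histories bounded away from $\pm1$. There the limiting series is Borel summable, and its continuation gives the exact large-system equations at every coupling strength.

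## 1. Introduction

The TAP equations [1] relate the magnetizations of a single sample of a spin glass to its fields and couplings. Plefka [2] obtained them by expanding in the coupling strength at fixed magnetizations; see also [3]. For the equilibrium Sherrington–Kirkpatrick (SK) model this expansion stops at second order in the limit of large systems.

Kappen and Spanjers [4] carried the second order calculation over to steady states without detailed balance. Roudi and Hertz [5] developed the expansion for time-dependent synchronous and asynchronous dynamics. In both works the Onsager term contains $J_{ij}^2$, where a reaction argument would give $J_{ij}J_{ji}$. Roudi and Hertz also suggested, from simulations, that their equations become exact for large systems. For independent couplings, Mézard and Sakellariou [6] found instead an exact equation containing a Gaussian integral, which departs from TAP at fourth order. Later work improved the low orders by fixing more observables [7, 8] or by changing the reference model [9]. To our knowledge, the high orders have not been described outside the solvable case of [6], and no size-independent bounds on the truncation errors have been proved for general dense networks.

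Our aim is to determine what the full expansion says about the dynamics. There are three results.

1. **Divergence.** For both update rules we compute, at every order, the leading dependence of the steady state expansion on the magnetization of a site with small individual couplings. On dense networks of bounded norm with extensive asymmetry, it follows that the large-system series diverges factorially at most magnetization vectors.
2. **Accuracy.** For synchronous update we prove an upper bound with the same factorial growth. At weak coupling it also bounds the truncation error, for arbitrary networks and fields and for all times.
3. **Resummation.** For the synchronous SK model over a fixed time interval, with i.i.d. magnetization histories bounded away from $\pm1$, the series determines the exact limiting equations through Borel summation.

Dynamical TAP equations are used to reconstruct networks from data [10], where the couplings need not come from any random ensemble. For this reason the first two results are proved for deterministic matrices.

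Section 2 defines the models and the expansion. Section 3 derives the high order terms, and Section 4 states the results on accuracy and resummation. The remaining proofs are in the Appendices.

## 2. Dynamical model

There are $N$ spins $s_i=\pm1$, with local fields
$$\theta_i(t)=h_i(t)+\alpha\sum_jJ_{ij}s_j(t).$$
The real matrix $J$ has zero diagonal, and $\alpha$ is the coupling strength. We write $|x|$ for the Euclidean norm, $\|x\|=|x|/\sqrt N$ for the root mean square, and $\|J\|_{\rm op}$ for the operator norm. We consider two update rules.

1. **Synchronous dynamics.** Given $s(t)$, the spins $s_i(t+1)$ are independent with means $\tanh\theta_i(t)$.
2. **Asynchronous dynamics.** Time is continuous. At rate one, each spin is redrawn with mean $\tanh\theta_i$.

The expansion of [5] is the Taylor series in $\alpha$ of the field that produces given magnetizations. For synchronous update, start from independent spins with means $m(0)\in[-1,1]^N$, and prescribe $m(1),m(2),\ldots\in(-1,1)^N$. Write
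$$h(t)=\tanh^{-1}m(t+1)-\alpha Jm(t)+b(t),\tag{1}$$
so that $b$ is the correction to naive mean field theory. We have
$$\tanh(\tanh^{-1}m+u)=m+(1-m^2)\varphi_m(u),\qquad \varphi_m(u)=\frac{\tanh u}{1+m\tanh u}.$$
The condition $\langle s_i(t+1)\rangle=m_i(t+1)$ therefore reads
$$\big\langle\varphi_{m_i(t+1)}\big(b_i(t)+x_i(t)\big)\big\rangle=0,\qquad x(t)=\alpha J(s(t)-m(t)).\tag{2}$$
This determines $b(t)$ uniquely, one time step after another, and gives a series $h(t)=\sum_n\alpha^nh^{(n)}(t)$. Since $\varphi_m(u)=u-mu^2+\cdots$ has polynomial coefficients, $h_i^{(n)}(t)$ is, for $n\ge1$, a polynomial in $m(0),\dots,m(t)$ and $m_i(t+1)$. The series for $b$ begins with
$$h_i^{(2)}(t)=m_i(t+1)\sum_jJ_{ij}^2\,[1-m_j(t)^2].$$
We call $h=\sum_{k\le n}\alpha^kh^{(k)}$ the *equations of order $n$*. For $n=2$ they are the dynamical TAP equations.

In a constant field, either dynamics has a unique steady state. Its magnetization is analytic in $(h,\alpha)$ and equals $\tanh h$ at $\alpha=0$. Inverting near $\alpha=0$ gives the *steady state expansion* $h=\sum_n\alpha^nh^{(n)}(m)$.

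For synchronous update, a constant field with steady magnetization $m$ exists for every $\alpha$. Indeed, one step of (2) maps the laws with mean $m$ continuously into themselves, and Brouwer's theorem applies.

## 3. High orders of the expansion

Fix a site $i$ and put
$$v=\sum_jJ_{ij}^2(1-m_j^2),\qquad w=\sum_jJ_{ij}J_{ji}(1-m_j^2),\qquad \delta=\max_j|J_{ij}|.$$
Thus $v$ and $w$ are the two candidates for the Onsager coefficient. For $l\ge1$ define
$$\beta_l=l\,(v-\lambda_lw),\qquad \lambda_l=\begin{cases}\mathbf 1_{l=1}&\text{synchronous,}\\ l^{-2}&\text{asynchronous.}\end{cases}$$
Let $M_n$ be the sum over walks of $n$ steps $\pm1$ on the nonnegative integers, from $0$ to $0$, in which each step down from level $l$ has weight $\beta_l$. Define $\kappa_n$ by inverting a formal series:
$$\mu=\sum_{n\ge0}M_np^{n+1}\quad\Longleftrightarrow\quad \frac1p=\frac1\mu+\sum_{n\ge2}\kappa_n\mu^{n-1}.\tag{3}$$
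The first series is the Jacobi continued fraction with coefficients $\beta_l$ [11], and the $\kappa_n$ are the free cumulants of the moments $M_n$. They vanish for odd $n$.

**Theorem 1.** *Consider the steady state expansion for either dynamics. Suppose that row $i$ and column $i$ of $J$ have Euclidean norm at most one.*

*(a) For $n\ge2$, $h_i^{(n)}$ is a polynomial in $m$, of degree at most $n-1$ in $m_i$. The coefficient of $m_i^{n-1}$ is*
$$\kappa_n+w\,\mathbf 1_{n=2}+O(\delta),$$
*where the implied constant depends only on $n$.*

*(b) If $v>0$ and $\tau=w/v$, then, locally uniformly in $\tau$,*
$$\lim_{k\to\infty}\frac{\kappa_{2k}}{v^k(2k-1)!!}=e^{\tau-1}\Pi(\tau),\qquad 
\Pi(\tau)=\begin{cases}1-\tau&\text{synchronous,}\\[3pt] \dfrac{\sin\pi\sqrt\tau}{\pi\sqrt\tau}&\text{asynchronous.}\end{cases}\tag{4}$$

In both cases $\Pi(\tau)>0$ for all $\tau<1$, while $\Pi(1)=0$.

**Corollary 1.** *Let a sequence of networks satisfy*
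$$\|J\|_{\rm op}\le1,\qquad \max_{i,j}|J_{ij}|\to0,\qquad \liminf_{N\to\infty}\frac1N\sum_{i,j}(J_{ij}-J_{ji})^2>0.\tag{5}$$
*Fix an interval $I\subset(-1,1)$ of positive length and $\epsilon>0$. There are $c>0$ and $k_0$ such that, for either dynamics, every $k\ge k_0$ and all $N\ge N_0(k)$,*
$$\|h^{(2k)}(m)\|\ge c^kk!$$
*for all $m\in I^N$ outside a set of relative volume at most $\epsilon$.*

So when $N\to\infty$ is taken order by order, the terms are unbounded at every $\alpha\ne0$. Up to a constant rescaling, (5) holds almost surely for SK couplings with any correlation less than one between $J_{ij}$ and $J_{ji}$.

We now prove part (a). Part (b) and the corollary are proved in Appendix A. The idea is to send $\alpha\to0$ with $\alpha m_i$ fixed, which removes every coupling that does not touch site $i$.

### 3.1. Rescaling one spin

In this section $j$ ranges over the sites other than $i$. Put
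$$q_j=\tanh h_j,\quad \chi_j=1-q_j^2,\quad \xi_j=s_j-q_j,\quad \xi_S=\prod_{j\in S}\xi_j,\quad X=\sum_jJ_{ij}\xi_j .$$
Then $\theta_i=h^*+\alpha X$, where $h^*=h_i+\alpha\sum_jJ_{ij}q_j$. Introduce
$$\omega=\alpha s_i,\qquad \mu=\alpha m_i,\qquad p=\alpha\tanh h^*,\qquad \tilde X=\alpha^{-1}\tanh\alpha X .$$
In these variables
$$\alpha\tanh\theta_i=p+\frac{(\alpha^2-p^2)\tilde X}{1+p\tilde X},\qquad 
\tanh\theta_j=q_j+\chi_j\varphi_{q_j}\Big(J_{ji}\omega+\alpha\sum_{l\ne i}J_{jl}s_l\Big).\tag{6}$$

Use the basis $\{\xi_S,\omega\xi_S\}$ of observables, with the rules $\omega^2=\alpha^2$ and $\xi_j^2=\chi_j-2q_j\xi_j$. The synchronous transition operator replaces all factors of a basis element at once, by
$$\omega\mapsto\alpha\tanh\theta_i,\qquad \xi_j\mapsto\tanh\theta_j-q_j.$$
The asynchronous generator makes the same replacements one at a time, each at rate one. By (6), the matrix entries of both operators are power series in $(\alpha,p)$ with coefficients polynomial in $q$.

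At $\alpha=0$ we have $\omega^2=0$, and the replacements become
$$\omega\mapsto F=\frac p{1+pX},\qquad \xi_j\mapsto\chi_jJ_{ji}\,\omega.\tag{7}$$
If also $p=0$, the stationarity equations for the nonconstant basis elements are homogeneous and triangular, with nonzero integers on the diagonal. Hence the steady expectations of these elements are power series in $(\alpha,p)$ without constant term, again with coefficients polynomial in $q$.

Put $Q=\langle\tilde X/(1+p\tilde X)\rangle$. The constraints on the magnetizations are
$$\mu=p+(\alpha^2-p^2)Q,\qquad m_j=q_j+\langle\xi_j\rangle .$$
Iteration solves them uniquely for $p$ and $q_j$ as formal series in $(\alpha,\mu)$, with coefficients polynomial in the $m_j$. The addition formula gives
$$\tanh(h^*-\tanh^{-1}m_i)=\frac{\alpha(p-\mu)}{\alpha^2-p\mu}=-\frac{\alpha Q}{1-pQ}.$$
Therefore $h_i-\tanh^{-1}m_i+\alpha(Jm)_i=\alpha H(\alpha,\mu)$, where
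$$H=\sum_jJ_{ij}(m_j-q_j)-\frac1\alpha\tanh^{-1}\frac{\alpha Q}{1-pQ}$$
is a power series in $(\alpha,\mu)$.

Substituting $\mu=\alpha m_i$ proves that $h_i^{(n)}$ is a polynomial of the stated degree. Its coefficient of $m_i^{n-1}$ is the coefficient of $\mu^{n-1}$ in
$$H(0,\mu)=\sum_jJ_{ij}(m_j-q_j)+\frac1p-\frac1\mu .\tag{8}$$

### 3.2. Solution of the rescaled model

Set $\alpha=0$. For asynchronous update, (7) gives the stationarity equations
$$|S|\langle\xi_S\rangle=\sum_{j\in S}\chi_jJ_{ji}\langle\omega\xi_{S\setminus j}\rangle,\qquad (1+|S|)\langle\omega\xi_S\rangle=\langle F\xi_S\rangle .$$
For synchronous update it gives $\langle\xi_j\rangle=\chi_jJ_{ji}\langle F\rangle$, and $\langle\xi_S\rangle=0$ for $|S|\ge2$. In both cases
$$\mu=\langle F\rangle,\qquad m_j=q_j+\chi_jJ_{ji}\,\mu.\tag{9}$$
Also, in both cases, every function $U$ of the spins $s_j$ satisfies
$$\langle U\rangle=E_0U+\langle F\,\mathcal DU\rangle,\qquad \mathcal D\xi_S=\lambda_{|S|}\sum_{j\in S}\chi_jJ_{ji}\,\xi_{S\setminus j}.$$
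Here $E_0$ extracts the coefficient of $\xi_\emptyset$, and $\mathcal D1=0$.

Multiply this identity by $p$ and use $p=F(1+pX)$. We obtain
$$\big\langle F\,[1+p(X-\mathcal D)]U\big\rangle=pE_0U.$$
Taking $U=[1+p(X-\mathcal D)]^{-1}1$ gives
$$\mu=p\sum_{n\ge0}(-p)^n\,E_0\big[(X-\mathcal D)^n1\big].\tag{10}$$
This is exact at every $N$.

### 3.3. Small couplings

The estimates below hold coefficient by coefficient in $\mu$, with constants depending only on the order. By (9), $q_j=m_j+O(|J_{ji}|)$. The first term of (8) is therefore
$$\mu\sum_jJ_{ij}J_{ji}\chi_j=\mu w+O(\delta).$$

The quantity $E_0[(X-\mathcal D)^n1]$ is a sum over walks of $n$ steps on sets of sites, from $\emptyset$ to $\emptyset$. A step from the set $S$ does one of three things:

- it adds some $j\notin S$, with weight $J_{ij}$;
- it removes some $j\in S$, with weight $\chi_j(J_{ij}-\lambda_{|S|}J_{ji})$;
- it marks some $j\in S$ and leaves $S$ unchanged, with weight $-2q_jJ_{ij}$.

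Group the walks according to the types of their steps and to which steps use the same site. Every site that occurs is used at least twice. The sum over a site used exactly twice is $O(1)$. The sum over a site used three or more times is bounded by a constant times
$$\sum_j|J_{ij}|\,(|J_{ij}|+|J_{ji}|)^2\le4\delta.$$
Up to $O(\delta)$ we may thus keep only walks in which each site is added once and removed once. The same estimate lets us then sum over these sites without requiring them to be distinct.

A removal from a set of size $l$ can be paired with any of $l$ earlier additions, and each pair contributes $v-\lambda_lw+O(\delta)$. Hence
$$E_0[(X-\mathcal D)^n1]=M_n+O(\delta).$$
Each coefficient of $1/p-1/\mu$ is a fixed polynomial in finitely many coefficients of (10). Comparing with (3) and inserting the result in (8) proves part (a). ∎

## 4. Accuracy and resummation

This section concerns synchronous update only.

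### 4.1. Arbitrary couplings

**Theorem 2.** *There are absolute constants $C,\alpha_0>0$ with the following properties. Let $\|J\|_{\rm op}\le1$, $|\alpha|\le\alpha_0$ and $n\ge1$, and let the initial spins be independent.*

*(a) For every magnetization history and every $t$,*
$$\|h^{(n)}(t)\|\le C^n\sqrt{n!},\qquad \Big\|h(t)-\sum_{k\le n}\alpha^kh^{(k)}(t)\Big\|\le(C|\alpha|)^{n+1}\sqrt{n!}.\tag{11}$$

*(b) For any given fields, the equations of order $n$ have a solution $\tilde m$ with $\tilde m(0)=\langle s(0)\rangle$. Every such solution satisfies*
$$\sup_t\|\tilde m(t)-\langle s(t)\rangle\|\le2(C|\alpha|)^{n+1}\sqrt{n!}.$$

*Both statements also hold for steady states in constant fields, with the steady state expansion.*

The choice $n=\lfloor(eC\alpha)^{-2}\rfloor$ gives closed equations for the magnetizations with error at most $e^{-c/\alpha^2}$, for an absolute $c>0$. Since $\sqrt{(2k)!}\le2^kk!$, Corollary 1 shows that the factorial growth in (11) cannot be improved.

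The proof is in Appendix B. We replace the spins by complex random variables whose law remains a probability measure when $\alpha$ is complex. This extends $b(t)$, up to a small error, to a disc whose size does not depend on $N$. The extension fails to be holomorphic only through rare large fields.

**Corollary 2.** *In the setting of Corollary 1, no truncation of the synchronous steady state expansion becomes exact as $N\to\infty$. Precisely, let $h(\alpha)$ be a field with steady magnetization $m$. For every $n$ and $a>0$ there is $c>0$ such that, for large $N$,*
$$\sup_{0\le\alpha\le a}\Big\|h(\alpha)-\sum_{l\le n}\alpha^lh^{(l)}\Big\|\ge c$$
*outside a subset of $I^N$ of relative volume at most $\epsilon$.*

*Proof.* Choose $k\ge k_0$ with $2k>n$. By (11), the difference equals $\sum_{n<l\le2k}\alpha^lh^{(l)}+O(\alpha^{2k+1})$, uniformly in $N$. The supremum of the norm of this polynomial on $[0,a]$ is at least $c_ka^{2k}\|h^{(2k)}\|$, with $c_k>0$ depending only on $k$. By Corollary 1, this is more than twice the error term once $a$ has been decreased sufficiently. ∎

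### 4.2. Sherrington–Kirkpatrick couplings

Let the pairs $(J_{ij},J_{ji})$, $i<j$, be independent centered Gaussian vectors with variances $1/N$ and correlation $\tau\in[-1,1]$. By the Borel sum of $\sum a_n\alpha^n$ we mean
$$\int_0^\infty e^{-x}\mathcal B(\alpha\sqrt x)\,dx,\qquad \mathcal B(z)=\sum_n\frac{a_nz^n}{\Gamma(1+n/2)},$$
with $\mathcal B$ continued analytically along the positive axis.

**Theorem 3.** *Fix $T$. Let the histories $m_i=(m_i(0),\dots,m_i(T))$ be i.i.d. and independent of $J$, with a law $\nu$ compactly supported in $(-1,1)^{T+1}$. For each $t<T$ there are functions $\Phi_t(\cdot\,;\alpha)$ and $\Phi_t^{(n)}$ in $L^2(\nu)$ such that, for every $\alpha>0$ and $n\ge2$,*
$$\frac1N\sum_i|b_i(t)-\Phi_t(m_i;\alpha)|^2\to0,\qquad \frac1N\sum_i|h_i^{(n)}(t)-\Phi_t^{(n)}(m_i)|^2\to0$$
*in probability. For every $f\in L^2(\nu)$, the function $\int f\,\Phi_t\,d\nu$ is real analytic on $0<\alpha<\infty$. For small $\alpha$ it is the Borel sum of $\sum_{n\ge2}\alpha^n\int f\,\Phi_t^{(n)}d\nu$.*

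In this setting the expansion thus determines the exact limit of (1) at every coupling strength. The proof is in Appendix C.

## 5. Discussion

Theorem 1 explains the form of the Onsager term in [4, 5]. The coefficient found there splits as $v=w+\kappa_2$. The first part is the expected reaction term, and it comes from the first term of (8). The second part, $\kappa_2=v-w$, opens an infinite series. The next term of that series is
$$\kappa_4=\begin{cases}(v-w)(v+w)&\text{synchronous,}\\ (v-w)(v+w/2)&\text{asynchronous.}\end{cases}$$
The agreement of the two steady states with each other and with equilibrium is therefore special to low orders.

When $w=v$, we have $\beta_1=0$ and all the $\kappa_n$ vanish. Restoring the site index,
$$\sum_i(1-m_i^2)(v_i-w_i)=\frac12\sum_{i,j}(1-m_i^2)(1-m_j^2)(J_{ij}-J_{ji})^2,$$
so this can happen at every site only for symmetric couplings. When $w=0$, the $M_n$ are Gaussian moments, in agreement with [6]. In that case $\kappa_{2k}/v^k$ counts connected pairings [12], and (4) reduces to the classical limit $1/e$ [13].

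Some questions remain open. We have not proved Theorems 2 and 3 for asynchronous update. Our error bounds are averages over sites, and Borel summability is proved only over a fixed time interval. It is natural to ask whether the steady state series is Borel summable as well.

## Appendix A. Growth of the coefficients

### A.1. Moments

By homogeneity take $v=1$. Write $o_k=(2k-1)!!$ and $\pi_l=1-\tau\lambda_l$, so that $\Pi(\tau)=\prod_l\pi_l$. All estimates are uniform for bounded $\tau$.

Pair the points $1,\dots,2k$ uniformly at random. Let $H_j$ count the pairs with exactly one end among the first $j$ points. Given the past, the walk $H$ steps down at time $j+1$ with probability $H_j/(2k-j)$. A step down from level $l$ can close any of $l$ pairs. Hence $M_{2k}/o_k$ is the expectation of the product of $\pi_l$ over the down steps.

In the second half of the walk, the steps down from level $l$ outnumber the steps up to level $l$ by $\mathbf 1_{l\le H_k}$. Thus
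$$\frac{M_{2k}}{o_k}=E\Big[WW'\prod_{l\le H_k}\pi_l\Big].$$
Here $W$ is the product over the down steps of the first half, and $W'$ has the same law by time reversal.

Let $Y$ be the sum of $l^{-2}$ over the down steps of the first half, so that $|W-1|\le e^{|\tau|Y}-1$. In that half, a step down from level $l$ has probability at most $l/k$. Conditioning step by step gives, for every $a>0$,
$$Ee^{aY}\le(1+e^a/k)^k,\qquad EY\le\frac1k\sum_{j<k}E\frac1{\max(H_j,1)} .$$
At levels up to $k/4$ the walk steps up with probability at least $3/4$. Therefore
$$E2^{-H_j}\le(7/8)^j+16\cdot2^{-k/4}\qquad(j\le k).$$
It follows that $H_k\to\infty$ and $Y\to0$ in probability, while all moments of $W$ stay bounded. Hence $M_{2k}/o_k\to\Pi(\tau)$.

### A.2. Cumulants

This step follows the method of [14]. Put $A(x)=\sum_{n\ge1}M_{2n}x^n$. Lagrange inversion of (3) gives
$$\kappa_{2k}=-\frac{[x^k](1+A)^{-(2k-1)}}{2k-1}=\sum_{l=1}^k\frac{(-1)^{l-1}}{l!}\Big(\prod_{r=0}^{l-2}(2k+r)\Big)[x^k]A^l.\tag{A1}$$
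Log-convexity of $o_n$ gives $\sum_{j=2}^{n-1}o_jo_{n+1-j}=O(o_{n-1})$. Since $|M_{2n}|\le Co_n$, induction on $l$ yields
$$\big|[x^{n+l-1}]A^l\big|\le C^lo_n,\qquad [x^{n+l-1}]A^l=l\,M_2^{l-1}M_{2n}+O_l(o_{n-1}).$$
Also $o_{k-l+1}/o_k\le(e/k)^{l-1}$.

After division by $o_k$, the $l$th term of (A1) is therefore bounded by $C^l/l!$. It tends to $\Pi(\tau)(-M_2)^{l-1}/(l-1)!$. As $M_2=1-\tau$, dominated convergence proves (4). ∎

### A.3. Proof of Corollary 1

Suppose that $\sum_{i,j}(J_{ij}-J_{ji})^2\ge\Delta N$. The numbers $\sum_jJ_{ij}(J_{ij}-J_{ji})$ are at most $2$, and their sum over $i$ is at least $\Delta N/2$. So at least $\Delta N/8$ of them are at least $\Delta/4$. Call these sites good. By Cauchy–Schwarz, $\sum_jJ_{ij}^2\ge(\Delta/8)^2$ at a good site.

Draw $m$ uniformly from $I^N$ and fix a good site $i$. Its coefficients $v,w$ do not involve $m_i$, and their variances are at most $\delta^2$. With probability $1-o(1)$, both $v$ and $v-w$ therefore exceed a positive constant. Then $\tau$ lies in a fixed compact subset of $(-\infty,1)$. By Theorem 1, the leading coefficient of $h_i^{(2k)}$ in $m_i$ is at least $c_1^kk!$, for $k\ge k_0$ and large $N$.

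Condition on the other magnetizations and factor this polynomial, with roots $z_1,\dots,z_{2k-1}$. The expectation of $\max(0,-\log|m_i-z|)$ is bounded uniformly in $z\in\mathbb C$. By Markov's inequality,
$$\prod_r|m_i-z_r|\ge c_2^k$$
except with probability $\epsilon/4$, where $c_2>0$ depends only on $I$ and $\epsilon$.

A second use of Markov's inequality shows that, with probability at least $1-\epsilon$, half of the good sites satisfy $|h_i^{(2k)}|\ge(c_1c_2)^kk!$. ∎

## Appendix B. Error bounds for synchronous update

Here $\|J\|_{\rm op}\le1$, the constants $C,c$ are absolute and may change from line to line, and $|\alpha|$ is below a small absolute constant. We write $\eta=e^{-c/|\alpha|^2}$, with $c$ small enough for all the estimates below.

### B.1. Contraction of the Ising dynamics

For a real function $U$ on $\{\pm1\}^N$, define
$${\rm Lip}(U)^2=\max_s\frac14\sum_k\big(U(s^k)-U(s)\big)^2,$$
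where $s^k$ is $s$ with spin $k$ flipped. For product laws with mean vectors $\mu$ and $\mu'$,
$$|E_\mu U-E_{\mu'}U|\le{\rm Lip}(U)\,|\mu-\mu'|,\qquad \log E_\mu e^{U-E_\mu U}\le C\,{\rm Lip}(U)^2.\tag{B1}$$
The first bound follows by differentiating in $\mu$. The second is a standard concentration inequality [19, Theorem 6.7, applied to $\pm U$].

Let $P$ be the transition operator in an arbitrary field. We claim that
$${\rm Lip}(PU)\le C|\alpha|\,{\rm Lip}(U).\tag{B2}$$
Fix $s$. Flipping spin $k$ changes $\theta_j$ by $\Delta_{jk}=-2\alpha J_{jk}s_k$. It multiplies the law of the next state $s^+$ by $L_k=\prod_j(1+a_{jk}\zeta_j)$, where
$$\zeta_j=(s_j^+-\tanh\theta_j)\cosh\theta_j,\qquad a_{jk}=\frac{\sinh\Delta_{jk}}{\cosh(\theta_j+\Delta_{jk})}=\frac{\Delta_{jk}}{\cosh\theta_j}+O(\Delta_{jk}^2).$$
The remainder has absolute row and column sums $O(\alpha^2)$, so $\|a\|_{\rm op}\le C|\alpha|$.

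The $\zeta_j$ are independent and standardized. For any vector $y$, with $e_k$ the coordinate vectors,
$${\rm Var}\sum_ky_kL_k\le\sum_{n\ge1}\frac1{n!}\Big|a^{\otimes n}\sum_ky_ke_k^{\otimes n}\Big|^2\le\big(e^{\|a\|_{\rm op}^2}-1\big)|y|^2.$$
Now $PU(s^k)-PU(s)={\rm Cov}(U,L_k)$, and ${\rm Var}\,U\le C\,{\rm Lip}(U)^2$. Cauchy–Schwarz gives (B2).

Iterating (B1) and (B2) shows that
$$\log\langle e^{U-\langle U\rangle}\rangle\le C\,{\rm Lip}(U)^2\tag{B3}$$
at all times, and also in a steady state.

Next let $s'(t)$ be any chain whose spins are updated independently, with conditional means $\mu'(s'(t))$. Put $d_t=\sup_{{\rm Lip}(U)\le1}|EU(s(t))-EU(s'(t))|$. The same two bounds give
$$d_{t+1}\le C|\alpha|d_t+E\big|\tanh(h(t)+\alpha Js'(t))-\mu'(s'(t))\big|.\tag{B4}$$

### B.2. Complex spins

Representing a complex weight by a probability measure on a complexified space is an old idea [15, 16]. We need a version with uniform derivative bounds.

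On $\mathbb C$, let $\nabla=(\partial_1,\partial_2)$ be the real gradient, and let $\partial,\bar\partial=(\partial_1\mp\mathrm i\partial_2)/2$. Let $\gamma(z)=e^{-|z|^2/4}/4\pi$, and let $\tilde\gamma$ be a compactly supported probability density that is a smooth function of $|z|^2$. With $f^\sharp=\frac12\int_{-1}^1f(\cdot-r)\,dr$, define
$$\gamma_m=\tfrac{1+m}2\gamma(\cdot-1)+\tfrac{1-m}2\gamma(\cdot+1),\qquad \rho^R=-\partial_1\gamma^\sharp,\qquad \rho^I=-\partial_2\tilde\gamma^\sharp.$$
Then $\gamma_m=\gamma_0+m\rho^R$ and $(1-m^2)\gamma_0\le2\gamma_m$. The functions $\rho^R$ and $\rho^I$ have integral zero, and their first moments are $1$ and $\mathrm i$.

The smooth function
$$\Omega(z)=\frac1{\pi z}\int_{|z'|\le|z|}(\gamma-\tilde\gamma)$$
satisfies $\bar\partial\Omega=\gamma-\tilde\gamma$, and equals $-4\gamma/z$ for large $|z|$. Hence $|\partial_1\Omega|\le C\gamma$, and
$$\rho^R+\mathrm i\rho^I=-\bar\partial\big[(\partial_1\Omega)^\sharp+2\tilde\gamma^\sharp\big].\tag{B5}$$
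The bracket, and each of $\gamma^\sharp,\tilde\gamma^\sharp,\rho^R,\rho^I$, is bounded in modulus by $C\gamma_0$.

Fix a small absolute $r_0>0$ such that $|\varphi_m'-1|\le1/4$ on $|u|\le2r_0$ for all $m\in[-1,1]$. Let $\psi_m$ be $\varphi_m$ times a smooth radial cutoff with values in $[0,1]$, equal to one for $|u|\le r_0$ and zero for $|u|\ge2r_0$. For $u\in\mathbb C$ set
$$\rho_u=\gamma_m+(1-m^2)\big[{\rm Re}\,\psi_m(u)\,\rho^R+{\rm Im}\,\psi_m(u)\,\rho^I\big].$$
If $r_0$ is small enough, then $\frac12\gamma_m\le\rho_u\le\frac32\gamma_m$. So $\rho_u$ is a probability density with mean $m+(1-m^2)\psi_m(u)$, and $|\nabla_u\log\rho_u|\le C$.

By a test function we mean a complex-valued $C^1$ function with bounded gradient. Integration by parts, (B5) and the holomorphy of $\psi_m$ on $|u|<r_0$ give, for test functions $U$,
$$\begin{aligned}\Big|\nabla_u\int U\rho_u\Big|&\le C\int|\nabla U|\,\rho_u,\\ \Big|\bar\partial_u\int U\rho_u\Big|&\le C\int|\bar\partial U|\,\rho_u+C\,\mathbf 1_{|u|>r_0}\int|\nabla U|\,\rho_u .\end{aligned}\tag{B6}$$

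For complex $\alpha$ we now define a chain $\sigma(t)\in\mathbb C^N$. The $\sigma_j(0)$ are independent with densities $\gamma_{m_j(0)}$. Let the vectors $G(t)$ be independent with law $\gamma^{\otimes N}$, and put
$$z(t)=J(\sigma(t)-m(t))+(I-JJ^T)^{1/2}G(t),\qquad u(t)=B(t)+\alpha z(t).$$
Given $u(t)$, draw the $\sigma_j(t+1)$ independently from $\rho_{u_j(t)}$, with $m=m_j(t+1)$. Write $\psi_j$ and $\varphi_j$ for the functions with this value of $m$. The deterministic vector $B(t)$ is fixed by
$$E\psi_j(u_j(t))=0,\qquad |B_j(t)|\le r_0/2.\tag{B7}$$
This condition keeps $z(t+1)$ centered.

### B.3. Concentration and hypercontractivity

Write ${\rm Ent}\,F=E[F\log F]-EF\log EF$. A law satisfies the logarithmic Sobolev inequality LSI$(L)$ if ${\rm Ent}\,F\le L\,E[|\nabla F|^2/F]$ for positive $F$. We use three standard facts [20].

- A uniformly log-concave density satisfies such an inequality, and so does any density within constant factors of it.
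- The constant is preserved by products and by 1-Lipschitz maps.
- The inequality implies Gaussian tails for Lipschitz functions.

The Hessian of $-\log\gamma_m$ is at least $1/4$, and the map $(\sigma,G)\mapsto z$ is 1-Lipschitz. So $z(0)$ satisfies LSI$(L_0)$ with an absolute $L_0$. So does the conditional law $K_u$ of $z(t+1)$ given $u(t)=u$. The kernel $K_u$ does not depend on $\alpha$.

The derivative of $K_uF$ in a unit direction of $u$ is the conditional expectation of $FZ$. Here $Z$ is a sum of independent centered variables whose squared bounds sum to at most $C$. Hoeffding's bound and the entropy inequality give $aE[FZ\mid u]\le{\rm Ent}_{K_u}F+Ca^2K_uF$ for all real $a$. Therefore
$$|\nabla_uK_uF|^2\le C\,(K_uF)\,{\rm Ent}_{K_u}F.\tag{B8}$$

Suppose that $z(t)$ is centered and satisfies LSI$(2L_0)$. The map $B\mapsto B-E\psi_j(B+\alpha z_j)$ has Lipschitz constant at most $1/4+C|\alpha|\le1/2$ on $|B|\le r_0/2$, and it is $O(|\alpha|)$ at zero. So (B7) has a unique solution, with $|B_j|\le C|\alpha|$. Consequently
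$$\Pr(|u_j(t)|>r_0)\le\eta^4.\tag{B9}$$
The chain rule for entropy and (B8) give, for $F=F(z(t+1))$,
$${\rm Ent}\,F=E\,{\rm Ent}_{K_u}F+{\rm Ent}(K_uF)\le(1+C|\alpha|^2)\,E\,{\rm Ent}_{K_u}F.$$
Thus $z(t+1)$ also satisfies LSI$(2L_0)$, and the chain is defined for all times.

We also need, for bounded $F\ge0$,
$$\big(E(K_{u(t)}F)^4\big)^{1/4}\le\big(EF(z(t+1))^2\big)^{1/2}.\tag{B10}$$
We follow the argument of Gross [21]. We may assume that $F$ is bounded away from zero. Put
$$F_q(z)=(K_{B+\alpha z}F^q)^{1/q},\qquad \Lambda(p,q)=\frac1p\log EF_q(z(t))^p.$$
Then $\partial_q\log F_q={\rm Ent}_{K_u}(F^q)/(q^2K_uF^q)$, so (B8) gives $|\nabla\log F_q|^2\le C|\alpha|^2\partial_q\log F_q$. The LSI for $z(t)$ now yields
$$\partial_p\Lambda=\frac{{\rm Ent}(F_q^p)}{p^2EF_q^p}\le2L_0\frac{E[F_q^p|\nabla\log F_q|^2]}{EF_q^p}\le C|\alpha|^2\partial_q\Lambda .$$
Hence $\Lambda$ does not increase along the segment from $(2,2)$ to $(4,1)$. This is (B10).

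### B.4. Dependence on the coupling strength

The law of $z(t)$ is a finite linear combination of fixed signed measures with Gaussian tails. By induction and the implicit function theorem, its coefficients and $B(t)$ are smooth in $\alpha$.

Fix $\alpha\ne0$. For a test function $U$ of $z(t)$, or of $u(t)$, define
$$\mathcal A(U)=(E|\nabla U|^2)^{1/2},\qquad \bar{\mathcal A}(U)=(E|\bar\partial U|^2)^{1/2}+\eta\,\mathcal A(U).$$
If $U$ is a function of $z(t+1)$ and $V(u)=K_uU$, we claim that
$$\mathcal A(V)\le C\mathcal A(U),\qquad \bar{\mathcal A}(V)\le C\bar{\mathcal A}(U).\tag{B11}$$
Apply (B6) in each coordinate. The derivatives of $U$ with respect to $\sigma_j$ are $(J^T\nabla U)_j$ and $(J^T\bar\partial U)_j$. Jensen's inequality handles the terms without an indicator. For the remaining term, Cauchy–Schwarz, (B9) and (B10) give
$$\sum_jE\Big[\mathbf 1_{|u_j|>r_0}\big(K_u|(J^T\nabla U)_j|\big)^2\Big]\le\eta^2E|\nabla U|^2.$$
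This proves (B11).

Let $D_t$ and $\bar D_t$ be the least constants such that, for all test functions $U$ not depending on $\alpha$,
$$|\nabla_\alpha EU(z(t))|\le D_t\,\mathcal A(U),\qquad |\bar\partial_\alpha EU(z(t))|\le\bar D_t\,\bar{\mathcal A}(U).$$
Both vanish at $t=0$.

*The full derivative.* The derivative of $EV(B+\alpha z(t))$ has three parts. The change in the law of $z(t)$ contributes at most $|\alpha|D_t\mathcal A(V)$. The explicit $\alpha$ contributes at most $C\sqrt N\mathcal A(V)$. The rest comes from the change in $B$.

Take first $V=\sum_jy_j\psi_j(u_j)$, whose expectation is identically zero. The expected real Jacobian of each $\psi_j$ is within $1/2$ of the identity. Since $y$ is arbitrary,
$$|\nabla_\alpha B(t)|\le C(|\alpha|D_t+\sqrt N).$$
Taking next $V=K_uU$ and using (B11) gives $D_{t+1}\le C(|\alpha|D_t+\sqrt N)$. So $D_t$ and $|\nabla_\alpha B(t)|$ are at most $C\sqrt N$ for all $t$.

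*The antiholomorphic derivative.* At fixed $z$,
$$\bar\partial_\alpha V(B+\alpha z)=\partial V\cdot\bar\partial_\alpha B+\bar\partial V\cdot\overline{(\partial_\alpha B+z)} .$$
Using the bound just proved,
$$\big|\bar\partial_\alpha EV(u(t))-E\,\partial V\cdot\bar\partial_\alpha B\big|\le(|\alpha|\bar D_t+C\sqrt N)\,\bar{\mathcal A}(V).$$
For $V=\sum_jy_j\psi_j$ we have $\bar{\mathcal A}(V)\le C\eta|y|$ by (B9), and $|E\partial\psi_j|\ge1/2$. Hence
$$|\bar\partial_\alpha B(t)|\le C\eta\,(|\alpha|\bar D_t+\sqrt N).$$
For $V=K_uU$ we use $|E\partial V|\le\bar{\mathcal A}(V)/\eta$ and (B11). This gives $\bar D_{t+1}\le C(|\alpha|\bar D_t+\sqrt N)$, so $\bar D_t\le C\sqrt N$.

We conclude that, on a disc $|\alpha|\le2\alpha_0$ and for all $t$,
$$\|B(t)\|\le C,\qquad \|\bar\partial_\alpha B(t)\|\le Ce^{-c/|\alpha|^2}.\tag{B12}$$

### B.5. Real coupling

Let $\alpha$ be real. For real $u$ put $\tilde\psi_j(u)=\int\psi_j(u+\alpha z)\gamma(z)\,d^2z$. This is real, because $\psi_j$ commutes with complex conjugation. By the mean value property, it is within $C\eta$ of $\varphi_j(u)$ when $|u|\le r_0/2$.

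We claim that $B(t)$ is real, and that $\sigma(t)$ has the law of $s'(t)+G'$ with an independent $G'\sim\gamma^{\otimes N}$. Here $s'$ is the Ising chain, started from the product law, with conditional means
$$\mu_j'=m_j(t+1)+[1-m_j(t+1)^2]\,\tilde\psi_j(B_j+x_j'),\qquad x'=\alpha J(s'(t)-m(t)).$$
Suppose that $\sigma(t)$ has this form. Then $z(t)$ is $J(s'-m)$ plus the noise $JG'+(I-JJ^T)^{1/2}G$, whose law is exactly $\gamma^{\otimes N}$. Uniqueness in (B7) and conjugation symmetry make $B(t)$ real. The noise has independent coordinates, so averaging $\prod_j\rho_{u_j}$ over it gives $\prod_j\gamma_{\mu_j'}$. This proves the claim by induction. In particular, $E\tilde\psi_j(B_j+x_j')=0$.

Now compare $s'$ with the true chain defined by (2). Both $x_j$ and $x_j'$ are centered, with Gaussian tails on the scale $C|\alpha|$. For $x_j$ this is (B3). For $x_j'$ it follows from the bound for $z_j$ by Jensen's inequality.

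On the real axis $0<\varphi_j'(u)\le e^{2|u|}$, so (2) forces $|b_j|\le r_0/4$. The tail bounds then give
$$|E\psi_j(b_j+x_j)|+|E\psi_j(B_j+x_j')|\le C\eta.$$
By Taylor expansion, as in B.1, the function $s\mapsto\sum_jy_j\psi_j(b_j+x_j)$ has ${\rm Lip}\le C|\alpha||y|$. Also, $a\mapsto E\psi_j(a+x_j')$ has slope at least $1/2$ on $|a|\le r_0/4$. Consequently
$$|b(t)-B(t)|\le C|\alpha|d_t+C\eta\sqrt N .$$

In (B4), the two conditional means at site $j$ differ by at most $|b_j-B_j|+C\eta+2\cdot\mathbf 1_{|x_j'|>r_0/4}$. Thus $d_{t+1}\le d_t/2+C\eta\sqrt N$, and
$$\|b(t)-B(t)\|\le C\eta+2^{-t}d_0/\sqrt N.\tag{B13}$$
For independent initial spins, $d_0=0$.

### B.6. Proof of Theorem 2

We use (B12) as in Dyn'kin's theory of pseudoanalytic extensions [17]. On the disc of radius $2\alpha_0$, the Cauchy–Pompeiu formula reads
$$B(\alpha)=\frac1{2\pi\mathrm i}\oint\frac{B(\zeta)}{\zeta-\alpha}\,d\zeta-\frac1\pi\iint\frac{\bar\partial B(\zeta)}{\zeta-\alpha}\,d^2\zeta .$$
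Insert
$$\frac1{\zeta-\alpha}=\sum_{k\le n}\frac{\alpha^k}{\zeta^{k+1}}+\frac{\alpha^{n+1}}{\zeta^{n+1}(\zeta-\alpha)},$$
and use $\sup_{r>0}r^{-n-1}e^{-c/r^2}\le C^{n+1}\sqrt{n!}$. For $|\alpha|\le\alpha_0$ we obtain an expansion of $B(t)$ whose coefficients and remainders obey the bounds (11).

The same elementary inequality absorbs the error in (B13). So this is also an expansion of $b(t)$, and its coefficients must be the Taylor coefficients of $b(t)$. This proves (a).

For a steady state, take $m(t)=m$ and let the true chain in B.5 be the stationary one. Send $t\to\infty$ along a subsequence on which all the coefficients of $B(t)$ converge. The last term of (B13) disappears. Thus (11) holds for every field with steady magnetization $m$, with the limiting coefficients. Letting $\alpha\to0$ identifies these with the steady state expansion.

For (b), write the equations of order $n$ as
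$$\tilde m=\tanh\Big(h-\sum_{k=1}^n\alpha^kh^{(k)}(\tilde m)\Big).$$
The $h^{(k)}$ are polynomials, so Brouwer's theorem gives a solution, at each time step or in the steady case. By (a), any solution is the exact magnetization in a field $\tilde h$ with $\|\tilde h-h\|\le(C|\alpha|)^{n+1}\sqrt{n!}$.

For the chains driven by $h$ and $\tilde h$, (B4) gives $d_{t+1}\le d_t/2+|\tilde h(t)-h(t)|$. Since $|\tilde m(t)-\langle s(t)\rangle|\le d_t$, statement (b) follows in both cases. ∎

## Appendix C. Resummation for Sherrington–Kirkpatrick couplings

### C.1. The single-site process

For a history $m$, let $s(0)$ have mean $m(0)$, and put $y(t)=s(t)-m(t)$. Draw $s(t+1)$ with mean $\tanh\theta(t)$, where
$$\theta(t)=a_t(m)+\alpha\phi(t)+\tau\alpha^2\sum_{u<t}R(t,u)y(u).\tag{C1}$$
Here $\phi$ is an independent centered Gaussian process with covariance $\mathcal C$. With $\zeta(u)=s(u+1)-\tanh\theta(u)$, set
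$$\mathcal C(t,u)=\int E[y(t)y(u)]\,d\nu,\qquad R(t,u)=\int E[y(t)\zeta(u)]\,d\nu.$$
Choose $a_t(m)$ so that $Ey(t+1)=0$. These definitions are recursive in time, and $a_t$ is continuous in $m$. Put
$$\Phi_t(m;\alpha)=a_t(m)-\tanh^{-1}m(t+1).$$
This is the effective process of [8, 18], written at fixed magnetizations.

### C.2. The limit of large systems

We use a cavity argument; see [22] for a rigorous cavity method in a related setting. Consider the auxiliary network
$$\theta_i(t)=a_t(m_i)+\alpha(Jy(t))_i.$$
Run it twice, independently, with the same $J$ and $m$.

We claim that, on any fixed finite set $S$ of sites, the joint law of the histories $m_i$, the spins up to time $t$ and the fields before time $t$ converges to that of copies of (C1). The copies are independent, except that the two runs at a site share $m_i$. We prove this by induction on $t$, also for networks from which a fixed number of sites has been deleted. The case $t=0$ is immediate.

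Assume the claim at time $t$, and delete $S$. By exchangeability and a second moment bound, empirical averages of bounded continuous single-site functions converge in probability. Within one run,
$$\frac{y(t')\cdot y(t'')}N\to\mathcal C(t',t''),\qquad \frac{y(t')\cdot\zeta(u)}N\to R(t',u),\qquad \frac{\zeta(u)\cdot\zeta(u')}N\to\mathbf 1_{u=u'}\!\int\! E\,{\rm sech}^2\theta(u)\,d\nu$$
for $t',t''\le t$ and $u,u'<t$. Between different runs these limits are zero, because $y$ and $\zeta$ are centered given $m$.

Now restore $S$, conditioning on its $m_i$ and holding its spins on given paths. This adds fields $\Delta_j(u)=\alpha\sum_{i\in S}J_{ji}y_i(u)$. The log-likelihood ratio for the other spins is the sum, over both runs, of
$$\sum_{j,\,u<t}\Big[\Delta_j(u)\zeta_j(u)-\tfrac12\Delta_j(u)^2\,{\rm sech}^2\theta_j(u)+O(|\Delta_j(u)|^3)\Big].$$
Given the network with $S$ deleted, the linear term and the sums $\sum_jJ_{ij}y_j(t')$, $i\in S$, are jointly Gaussian. The quadratic term tends to minus half the limiting variance of the linear term, and the cubic term vanishes.

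Le Cam's third lemma [23, Example 6.7] states that such a change of law shifts the limiting Gaussian means by their covariances with the log-likelihood ratio. The sums $\sum_jJ_{ij}y_j(t')$ thus acquire the means $\tau\alpha\sum_{u<t'}R(t',u)y_i(u)$. In the limit they have covariance $\mathcal C$ and are independent between sites and between runs. The couplings within $S$ are negligible. Multiplying by the transition probabilities of the spins in $S$, which are bounded continuous functions of their fields, proves the claim at time $t+1$.

In particular, the expected product of $y_i(t)$ in the two runs tends to zero. So the magnetizations $m^{\rm aux}$ of the auxiliary network, at given $J$ and $m$, satisfy $\|m^{\rm aux}(t)-m(t)\|\to0$ in probability.

With probability tending to one, $\|J\|_{\rm op}\le3$. The proofs of (B2)–(B4) then hold for every $\alpha$ up to time $T$, with constants depending on $\alpha$ and $T$. In the true network the $x_i$ are centered with bounded variance. Hence the $b_i$ are bounded, and $a\mapsto\langle\tanh(a+x_i)\rangle$ has slope bounded below on bounded intervals. Comparing the true and auxiliary networks gives
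$$|b(t)-\Phi_t|\le Cd_t+C|m^{\rm aux}(t+1)-m(t+1)|,\qquad d_{t+1}\le Cd_t+|b(t)-\Phi_t|,$$
where $\Phi_t$ denotes the vector $(\Phi_t(m_i;\alpha))_i$. Since $d_0=0$, the first limit in Theorem 3 follows.

The second limit follows by induction on $n$. By Theorem 2, applied to $J/3$, the vector $h^{(n)}(t)$ is within $C_n\alpha$ of
$$\alpha^{-n}\Big(b(t)-\sum_{2\le k<n}\alpha^kh^{(k)}(t)\Big).$$
Let $N\to\infty$. The functions $\alpha^{-n}(\Phi_t-\sum_{2\le k<n}\alpha^k\Phi_t^{(k)})$ are then seen to be Cauchy in $L^2(\nu)$ as $\alpha\to0$, and their limit is the required $\Phi_t^{(n)}$. The remainder bound also passes to the limit: for small $\alpha>0$,
$$\Big\|\Phi_t-\sum_{2\le k\le n}\alpha^k\Phi_t^{(k)}\Big\|_{L^2(\nu)}\le(C\alpha)^{n+1}\sqrt{n!}.\tag{C2}$$

### C.3. Analytic continuation

Each expectation in C.1 is a finite sum, over spin paths, of integrals over the fields $\theta(u)$. The integrand is a polynomial in the $\tanh\theta(u)$, times the Gaussian density with mean $a+\tau\alpha^2Ry$ and covariance $\alpha^2\mathcal C$.

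Every spin path has positive probability, so $\mathcal C$ is positive definite. Also $\partial Es(t+1)/\partial a_t>0$. By induction and the analytic implicit function theorem, $a,\mathcal C,R$ are real analytic in $\alpha>0$, uniformly for $m$ in the support of $\nu$.

We next continue them to a sector at the origin. Let $a_u^0=\tanh^{-1}m(u+1)$. These numbers are bounded. So there is a small $\vartheta_0>0$ such that the lines $a_u^0+e^{\mathrm i\vartheta}\mathbb R$, $|\vartheta|\le\vartheta_0$, stay a fixed distance from the poles of $\tanh$.

Integrate along these lines, and substitute $\theta=a^0+\alpha\hat\theta$ and $a=a^0+\alpha\hat a$. Suppose that $|\arg\alpha-\vartheta|\le\pi/4-\vartheta_0/2$, that $|\hat a_u|\le1$, that $R$ is bounded, and that $\mathcal C$ is close to its positive diagonal value at $\alpha=0$. Then the density of $\hat\theta$ has a Gaussian bound that is uniform for small $\alpha$. By Cauchy's theorem, different admissible $\vartheta$ give the same integrals.

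Proceed by induction in time. Assume that the quantities already constructed are holomorphic near the origin in the sector
$$|\arg\alpha|<\pi/4+\vartheta_0/2,$$
with $\hat a_u\to0$ and with $\mathcal C,R$ tending to their uncoupled values as $\alpha\to0$. The equation for $\hat a_t$ is
$$E\,\frac{\tanh(a_t^0+\alpha\hat\theta(t))-m(t+1)}\alpha=0.$$
By dominated convergence, its left side tends uniformly to $[1-m(t+1)^2]\hat a_t$. For small $\alpha$, Rouché's theorem gives a unique root in the unit disc, which is holomorphic in $\alpha$ and tends to zero. The new entries of $\mathcal C$ and $R$ are then holomorphic and tend to their uncoupled values.

Thus $\int f\,\Phi_t\,d\nu$ is bounded and holomorphic in a sector of small radius whose opening exceeds $\pi/2$. Two published results finish the proof.

- If a bounded holomorphic function in a sector has an asymptotic expansion with remainders of the form (C2) along one interior ray, then it has such remainders in every proper subsector (Fruchard and Zhang [24]).
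- If these bounds hold in a sector of opening greater than $\pi/2$, bisected by the positive axis, then the function equals the Borel sum of its expansion for small $\alpha>0$ (Watson's theorem; see [25]).

Together with (C2), they prove Theorem 3. ∎
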